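# A Short Proof of the Optimality of a Ridge-type Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa and Srivastava (2013) derived the ridge-type covariance estimator that minimizes the leading term of the quadratic risk among estimators with random weights. Most of their proof is a long expansion of Srivastava's estimator of $\mathrm{tr}[\Sigma^2]/p$ under non-normality. We avoid this expansion by observing that the statistic is a residual mean square of the Gram matrix. In their four-moment model, with bounded kurtosis and bounded $\mathrm{tr}[\Sigma^4]/p$, counting dimensions shows that its error has the same order as under normality. When $\Sigma$ also stays away from sphericity, the dominance theorem follows for normal and non-normal data at once, with no relation between dimension and sample size. The printed statements about expectations need three corrections: a scale factor, an integrability condition on the weights, and in general a truncation of the optimal weight when the dimension is below the sample size. We show why each is needed.

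*Key words and phrases:* Covariance matrix, Gram matrix, high dimension, linear shrinkage, non-normal distribution, orthogonal projection.

## 1 Introduction

A sample covariance matrix is singular or poorly conditioned unless the observations greatly outnumber the variables. A standard remedy is to shrink it toward a multiple of the identity, as in Ledoit and Wolf (2004) and Fisher and Sun (2011). Since the amount of shrinkage is chosen from the same data, an optimality theorem has to allow random weights.

Let $x_1,\ldots,x_N$ be independent and identically distributed $p$-vectors with covariance matrix $\Sigma$. Put $n=N-1$, $V=\sum_j(x_j-\bar x)(x_j-\bar x)^t$, $S=V/n$ and $a_i=\mathrm{tr}[\Sigma^i]/p$. Srivastava (2005) estimated $a_1$ and $a_2$ by

$$
\hat a_1=\frac{\mathrm{tr}[V]}{np},\qquad
\hat a_2=\frac{\mathrm{tr}[V^2]-(\mathrm{tr}[V])^2/n}{(n-1)(n+2)p}.
$$

Kubokawa and Srivastava (2013), hereafter KS, studied the estimators $\widehat\Sigma_{w_1,w_2}=w_1S+w_2\hat a_1I_p$ with random weights. Their main result (Theorems 3.4 and 3.5, with normal versions 3.1 and 3.2) approximates the risk up to $O(n^{-1})$ and identifies the minimizer of the leading term as

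$$
\widehat\Sigma_T=w^*S+(1-w^*)\hat a_1I_p,\qquad
w^*=\frac{nT}{nT+p},\qquad T=\frac{\hat a_2}{\hat a_1^2}-1 .
$$

The difficulty lies in their Theorem 2.1, which gives $\hat a_2-a_2=O_p(n^{-1}p^{1/2}+(np)^{-1/2})$ by expanding $\hat a_2$ into sums over as many as four indices. Because of the factor $p^{1/2}$, their non-normal theorem has a smaller class of weights and a further restriction on the growth of $p$. This leaves three questions.

(I) Can the expansion be avoided?

(II) Can one argument cover normal and non-normal data, without the extra restrictions?

(III) When do the stochastic orders in the argument give bounds on expectations?

Section 2 answers (I). The number $(n-1)(n+2)/2$ is the rank of an orthogonal projection, and the numerator of $\hat a_2$ is the squared length of the projected Gram matrix. The projection discards only $N+1$ dimensions, so its effect on $\hat a_2$ is of order $n^{-1}$. This removes the factor $p^{1/2}$, as KS hoped in their Remark 2.1. Sections 3.1 and 3.2 answer (II), under conditions (C1) and (C2) below, which are weaker than those of KS. The whole proof consists of these two subsections and Section 4.1. Sections 3.3 and 4.2 deal separately with (III), since the statements of KS about expectations are not all true as printed.

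Several ingredients come from earlier work. The closest idea is the U-centering of Székely and Rizzo (2014). Zhang (2026) shows that it is a least-squares residual for arrays with zero diagonal, and explains its denominator by degrees of freedom. The projection that gives $\hat a_2$ is a different one, which keeps the diagonal. The U-statistic used below, the leading term of the risk and the completion of the square all appear in KS. The comparison with the best linear combination in Theorem 3.2(c) follows an idea of Ledoit and Wolf (2004), who obtained an $o(1)$ bound for their estimator with eight moments and bounded $p/n$.

Another line of work replaces $\hat a_2$ by an estimator that is unbiased without normality; see Chen, Zhang and Zhong (2010), Himeno and Yamada (2014), and Srivastava, Yanagihara and Kubokawa (2014). Touloumis (2015) and Ikeda, Kubokawa and Srivastava (2016) apply such estimators to shrinkage. That route requires the variance of a U-statistic of order four, whereas only order two occurs here.

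## 2 Moments of the Statistics in the Weight

We use the model of KS. Let $x_j=\mu+Fu_j$, where $F=\Sigma^{1/2}$ and the $u_j$ are independent copies of a vector $u$. The coordinates $u_{(k)}$ of $u$ have mean $0$, variance $1$ and fourth moment $K_4+3$, and

$$
E\Big[\prod_k u_{(k)}^{m_k}\Big]=\prod_kE\big[u_{(k)}^{m_k}\big]
\quad\text{for nonnegative integers with }\sum_k m_k\le4. \tag{2.1}
$$

Write $\|A\|^2=\mathrm{tr}[A^tA]$, $\kappa=2+|K_4|$, $a_{20}=\sum_k\Sigma_{kk}^2/p\le a_2$ and $\tilde a_2=\mathrm{tr}[S\Sigma]/p$. The asymptotic statements use the following conditions.

**(C1)** $n\to\infty$, the sequence $p=p_n$ is arbitrary, and $K_4$ and $a_4$ are bounded.

**(C2)** $b=a_2-a_1^2$ is bounded away from zero.

Both follow from the assumptions of KS. Under (C1), $a_1$ and $a_2$ are bounded, since $a_1^4\le a_2^2\le a_4$.

**Theorem 2.1** *In the model above, for all $n\ge2$ and $p\ge1$, we have $E[\hat a_1]=a_1$, $E[\tilde a_2]=a_2$, $\hat a_2\ge0$, and*

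$$
\mathrm{Var}(\hat a_1)=\frac{K_4a_{20}}{Np}+\frac{2a_2}{np}\le\frac{\kappa a_2}{np},
\qquad \mathrm{Var}(\tilde a_2)\le\frac{\kappa a_4}{np}, \tag{2.2}
$$

$$
E[\hat a_2]=a_2+\frac{n}{N(N+1)}K_4a_{20}. \tag{2.3}
$$

*Moreover, there is a random variable $U$ with mean $a_2$ such that*

$$
E|\hat a_2-U|\le\frac{2\kappa a_2}{n-1},\qquad
\mathrm{Var}(U)\le\frac{4\kappa a_4}{Np}+\frac{2(\kappa+1)^2a_2^2}{Nn}. \tag{2.4}
$$

*In particular, under (C1), $E|\hat a_2-a_2|=O(n^{-1}+(np)^{-1/2})$.*

The proof is in Section 4.1. The theorem contains Theorem 2.1 of KS, with the rate improved to the one Srivastava (2005) found for normal data.

## 3 Dominance Property

### 3.1 Approximation of the risk

Put

$$
\gamma=\min\{1,(p/n)^{1/2}\},\qquad \varepsilon=\max\{n^{-1},(np)^{-1/2}\},
$$

so that $\gamma\varepsilon=n^{-1}$ and $\varepsilon^2\le n^{-1}\le\gamma^2$. We consider weights satisfying

$$
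w_i=O_p(1),\qquad w_i-w_{i0}=O_p(\gamma)\quad\text{for some nonrandom }w_{i0}. \tag{W}
$$

This covers the class that KS use for normal data, and hence their smaller class for non-normal data. Its moment version is

$$
w_i\text{ is uniformly bounded},\qquad \mathrm{Var}(w_i)=O(\gamma^2). \tag{W$'$}
$$

**Lemma 3.1** *Assume (C1). Let $Y$ be a linear combination of $\hat a_1-a_1$, $(\hat a_1-a_1)^2$, $\tilde a_2-a_2$ and $\hat a_2-a_2$ with bounded nonrandom coefficients, and let $w$ satisfy (W′). Then*

$$
E|Y|=O(\varepsilon),\qquad E[wY]=O(n^{-1}),\qquad E[\min(Y^2,|Y|)]=O(n^{-1}).
$$

**Proof.** Write $Y=Y'+Y''$, where $Y''$ collects the multiples of $(\hat a_1-a_1)^2$ and $\hat a_2-U$. By Theorem 2.1, $E[Y']=0$, $E[Y'^2]=O(\varepsilon^2)$ and $E|Y''|=O(n^{-1})$. This gives the first claim. The second follows from $E[wY]=\mathrm{Cov}(w,Y')+E[wY'']$ and the Cauchy–Schwarz inequality. For the third, consider which of $|Y'|$ and $|Y''|$ is larger to get $\min(Y^2,|Y|)\le4Y'^2+2|Y''|$. □

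The lemma applies to $\hat a_1^2-a_1^2$ and to

$$
Y_1=\hat a_2-\tilde a_2,\qquad Y_2=\hat a_1(\hat a_1-a_1).
$$

Set $T=0$ when $S=0$. Then $T\ge-1$, and $\hat b=\hat a_2-\hat a_1^2$ always equals $\hat a_1^2T$. The loss and its leading term are

$$
L=\|\widehat\Sigma_{w_1,w_2}-\Sigma\|^2/p,\qquad
L_0=\hat a_1^2\Big\{(w_1+w_2-1)^2+T(1-w_1)^2+\frac pn w_1^2\Big\}.
$$

The risk is $R=E[L]$. Multiplying out shows that $R_0=E[L_0]$ is the leading term (3.4) of KS. Put $c=(n-2)/n^2$.

**Theorem 3.1** *Assume (C1).*

*(a) Under (W), $E[L-L_0-r]=O(n^{-1})$, where*

$$
r=cw_1^2\hat a_2+2(w_1-w_{10})Y_1+2(w_2-w_{20})Y_2=O_p(n^{-1}).
$$

*(b) Under (W′), $R=R_0+O(n^{-1})$.*

**Proof.** The definition of $\hat a_2$ says that

$$
\|S\|^2/p=(1+c)\hat a_2+(p/n)\hat a_1^2. \tag{3.1}
$$

Expanding the squares in $L$ and $L_0$ therefore gives

$$
L-L_0=cw_1^2\hat a_2+2w_1Y_1+2w_2Y_2-(\hat a_2-a_2).
$$

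Under (W′), each term has expectation $O(n^{-1})$, by $c\le n^{-1}$ and Lemma 3.1. Under (W), the $w_{i0}$ are bounded, so the lemma with $w=1$ applies to $L-L_0-r$. Finally, $r=O_p(c+\gamma\varepsilon)=O_p(n^{-1})$. □

### 3.2 The optimal weight

Set $w^*=0$ when $nT+p=0$. We also use the customary truncation to the unit interval,

$$
T^+=\max(T,0),\qquad w^+=\frac{nT^+}{nT^++p},\qquad
\widehat\Sigma_+=w^+S+(1-w^+)\hat a_1I_p .
$$

**Theorem 3.2** *Assume (C1) and (C2).*

*(a) The weights of $\widehat\Sigma_T$ satisfy (W), and $\widehat\Sigma_T=\widehat\Sigma_+$ with probability $1-O(n^{-1})$. On the event $nT+p>0$, these weights minimize $L_0$ over all $(w_1,w_2)$, and the minimum is $\hat a_1^2pT/(nT+p)$. This event has probability $1-O(n^{-1})$, and it is certain if $p>n$.*

*(b) The weights of $\widehat\Sigma_+$ satisfy (W′) and minimize $R_0$ among all weights with $0\le w_1\le1$. Also,*

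$$
R(\widehat\Sigma_+)=E\Big[\frac{\hat a_1^2\,pT}{nT^++p}\Big]+O(n^{-1}), \tag{3.2}
$$

*where the expectation is $O(\min\{1,p/n\})$.*

*(c) Uniformly over all measurable weights,*

$$
R(\widehat\Sigma_+)\le R(\widehat\Sigma_{w_1,w_2})+O(n^{-1}).
$$

Parts (a) and (b) are the dominance theorem of KS, with the corrections explained in Section 3.3. Part (c) goes further, since it compares the actual risks and places no condition on the competitor.

**Proof.** When $nT+p>0$,

$$
T(1-w_1)^2+\frac pnw_1^2=\Big(T+\frac pn\Big)(w_1-w^*)^2+\frac{pT}{nT+p},
$$

which gives the minimization in (a). When $T<0$ and $0\le w_1\le1$, we have $L_0\ge\hat b$, with equality at $(w_1,w_2)=(0,1)$. Hence $(w^+,1-w^+)$ minimizes $L_0$ over $0\le w_1\le1$ for every sample, with value $(1-w^+)\hat b$.

Consider the event

$$
\mathcal E=\{|\hat a_2-a_2|\le b/4,\ |\hat a_1^2-a_1^2|\le b/4\}.
$$

The last claim of Lemma 3.1 and Markov's inequality give $P(\mathcal E^c)=O(n^{-1})$. On $\mathcal E$, the statistics $\hat a_1$ and $\hat a_2$ are bounded and $\hat b\ge b/2$. Thus, on $\mathcal E$, $T$ exceeds a positive constant, $w^*=w^+$, and $1-w^+\le\min\{1,p/(nT)\}=O(\gamma^2)$. It follows that

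$$
E[(1-w^+)^2]\le E[1-w^+]=O(\gamma^2).
$$

This proves (W′) for $\widehat\Sigma_+$, and (W) for $\widehat\Sigma_T$ with $(w_{10},w_{20})=(1,0)$. Together with $T\ge-1$, it completes (a). Theorem 3.1(b) now gives (3.2). By Lemma 3.1,

$$
E[(1-w^+)\hat b]=bE[1-w^+]+O(n^{-1})=O(\gamma^2),
$$

which completes (b).

For (c), split the estimation error into its scalar and trace-free parts:

$$
L=\{(w_1+w_2)\hat a_1-a_1\}^2+Q(w_1),
$$

$$
Q(w)=\|w(S-\hat a_1I_p)-(\Sigma-a_1I_p)\|^2/p=Dw^2-2Bw+b .
$$

Here $B=\tilde a_2-a_1\hat a_1$ and, by (3.1), $D=\hat a_1^2(T+p/n)+c\hat a_2$. The loss of $\widehat\Sigma_+$ exceeds that of any competitor by at most $(\hat a_1-a_1)^2+\Delta$, where $\Delta=Q(w^+)-\min Q$. So it suffices to show $E[\Delta]=O(n^{-1})$. Note that $w^+D=\max(\hat b,0)+cw^+\hat a_2\le2\hat a_2$.

On $\mathcal E$ we have $D\ge b/2$, so

$$
\Delta=\frac{(w^+D-B)^2}{D}\le\frac2b\big\{(\hat a_2-a_2)-(\tilde a_2-a_2)-\hat a_1(\hat a_1-a_1)+cw^+\hat a_2\big\}^2 .
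$$

Since $\hat a_1$ and $\hat a_2$ are bounded there, (2.2) and the last claim of Lemma 3.1 give $E[\Delta;\mathcal E]=O(n^{-1})$.

On $\mathcal E^c$, use $\Delta\le Q(w^+)\le2w^+D+2b\le4\hat a_2+2b$. The indicator of $\mathcal E^c$ satisfies (W′), so Lemma 3.1 gives $E[\hat a_2;\mathcal E^c]=a_2P(\mathcal E^c)+O(n^{-1})=O(n^{-1})$. □

### 3.3 Corrections to the printed statements

Our statements about expectations differ from those of KS in three respects. Nothing in this subsection is used in the proofs of the theorems.

**Remark 3.1 (Scale).** KS print the optimal risk without the factor $\hat a_1^2$, although the factor is present in their leading term. It is needed, because multiplying the data by $\lambda$ leaves $T$ unchanged and multiplies the risk by $\lambda^4$.

**Remark 3.2 (Integrability).** KS treat a remainder of order $O_p(n^{-1})$ as having expectation $O(n^{-1})$. Whenever this is legitimate for $r$, Theorem 3.1(a) gives their risk approximation. Conditions in probability cannot ensure it. Take normal data, events $A_n$ with $0<P(A_n)\to0$, and the weights $w_1=\lambda_nI(A_n)$, $w_2=0$. These lie in both classes of KS for every sequence $\lambda_n$. But $R-R_0$ is a quadratic in $\lambda_n$ with leading coefficient $cE[\hat a_2;A_n]>0$, so it can be made arbitrarily large.

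The third difference is the truncation, whose role depends on the dimension.

**Proposition 3.1** *(a) Assume (C1) and (C2). If $p>n$, or if $p=n$ and the data are normal, then replacing $\widehat\Sigma_+$ by $\widehat\Sigma_T$ changes both $R$ and $R_0$ by $O(n^{-1})$. Hence Theorem 3.2(c) holds for $\widehat\Sigma_T$, and*

$$
R(\widehat\Sigma_T)=E[\hat a_1^2\,pT/(nT+p)]+O(n^{-1}).
$$

*(b) If $2\le p<n$ and the data are normal with $\Sigma$ positive definite, then $R(\widehat\Sigma_T)=\infty$.*

*(c) For $p=n$, there are non-normal models satisfying the assumptions of KS in which $P(nT+p=0)>0$. The expectation in (a) is then undefined.*

## 4 Proofs

### 4.1 Proof of Theorem 2.1

The statistics are translation invariant, so let $\mu=0$.

**[1] The Gram matrix has uncorrelated entries.** For a symmetric matrix $M$,

$$
u^tMu-\mathrm{tr}[M]=\sum_kM_{kk}(u_{(k)}^2-1)+2\sum_{k<l}M_{kl}u_{(k)}u_{(l)} .
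$$

The summands are uncorrelated by (2.1), which gives the familiar formula

$$
\mathrm{Var}(u^tMu)=2\|M\|^2+K_4\sum_kM_{kk}^2\le\kappa\|M\|^2. \tag{4.1}
$$

Let $X=(x_1,\ldots,x_N)$, $G=X^tX$ and $Z=G-E[G]=G-pa_1I_N$. The entries $Z_{ij}$, $i\le j$, are uncorrelated. Indeed, distinct diagonal entries are independent, and every other product of two distinct entries is linear in some $x_j$. The off-diagonal entries have variance $pa_2$. By (4.1), the diagonal entries have variance $p(2a_2+K_4a_{20})$. So for every symmetric $N\times N$ matrix $A$,

$$
E[(\mathrm{tr}[AZ])^2]=2pa_2\|A\|^2+pK_4a_{20}\sum_iA_{ii}^2\le\kappa pa_2\|A\|^2. \tag{4.2}
$$

Let $H=I_N-\mathbf 1\mathbf 1^t/N$. Then $V=XHX^t$, $\|H\|^2=n$ and $H_{ii}=n/N$. Since $\mathrm{tr}[V]=npa_1+\mathrm{tr}[HZ]$, taking $A=H$ gives the mean and variance of $\hat a_1$. Applying this result to the sample $Fx_j=\Sigma u_j$ gives those of $\tilde a_2$. This proves (2.2).

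Now let $P$ be an orthogonal projection of rank $m$ on the space of symmetric $N\times N$ matrices, and let $e_i$ be the coordinate vectors of $\mathbb R^N$. Summing (4.2) over an orthonormal basis of the range of $P$ gives

$$
E\|PZ\|^2=2pa_2m+pK_4a_{20}\sum_i\|P(e_ie_i^t)\|^2\le\kappa pa_2m. \tag{4.3}
$$

**[2] $\hat a_2$ is a residual mean square.** The map $A\mapsto HAH$ is the orthogonal projection onto the symmetric matrices with zero row sums. This space has dimension $n(n+1)/2$ and contains $H$. Removing the component along $H$ gives

$$
\Pi A=HAH-n^{-1}\mathrm{tr}[HA]\,H,
$$

the orthogonal projection onto the symmetric matrices with zero row sums and zero trace. Its rank is

$$
d=\frac{n(n+1)}2-1=\frac{(n-1)(n+2)}2,
$$

and its kernel has dimension $N(N+1)/2-d=N+1$. By Pythagoras' theorem,

$$
\|\Pi A\|^2=\mathrm{tr}[(HA)^2]-(\mathrm{tr}[HA])^2/n .
$$

Since $\mathrm{tr}[(HG)^k]=\mathrm{tr}[V^k]$ and $\Pi I_N=0$, we obtain

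$$
\hat a_2=\frac{\|\Pi G\|^2}{2dp}=\frac{\|\Pi Z\|^2}{2dp}. \tag{4.4}
$$

In particular, $\hat a_2\ge0$. Also $\|\Pi(e_ie_i^t)\|^2=(1-1/n)H_{ii}^2=n(n-1)/N^2$, so (4.3) with $P=\Pi$ gives (2.3).

**[3] Removing the projection.** Let $U$ be the average of $h_{ij}=(x_i^tx_j)^2/p$ over the pairs $i<j$. Then $E[U]=a_2$ and $\|Z\|^2=NnpU+\sum_iZ_{ii}^2$. Since $Nn=2d+2$, (4.4) and Pythagoras' theorem give

$$
2dp\,(\hat a_2-U)=2pU+\sum_iZ_{ii}^2-\|Z-\Pi Z\|^2 .
$$

The last two terms are squared lengths of projections of $Z$, of ranks $N$ and $N+1$. By (4.3) and $\kappa\ge2$,

$$
E|\hat a_2-U|\le\frac{\{2+\kappa N+\kappa(N+1)\}a_2}{(n-1)(N+1)}\le\frac{2\kappa a_2}{n-1}.
$$

**[4] Variance of $U$.** Terms with disjoint pairs of indices are independent, so, as in Hoeffding (1948),

$$
\mathrm{Var}(U)=\frac{2}{Nn}\big\{\mathrm{Var}(h_{12})+2(N-2)\,\mathrm{Cov}(h_{12},h_{13})\big\}.
$$

Conditioning on $x_1$ and using (4.1), we get $\mathrm{Cov}(h_{12},h_{13})=\mathrm{Var}(x_1^t\Sigma x_1)/p^2\le\kappa a_4/p$. For nonnegative definite $M$, (4.1) also gives $E[(u^tMu)^2]\le(\kappa+1)(\mathrm{tr}[M])^2$. Applying this first to $u_2$ and then to $u_1$ yields

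$$
E[h_{12}^2]\le(\kappa+1)E[(x_1^t\Sigma x_1)^2]/p^2\le(\kappa+1)^2a_2^2 .
$$

This proves (2.4). □

### 4.2 Proof of Proposition 3.1

**[1] Part (a).** The two estimators differ only on $\{T<0\}$. This event has probability $O(n^{-1})$, and on it $w^+=0$ and $|T|\le1$. Put $J=\hat a_1^2/(T+p/n)$. On this event the two values of $L_0$ differ by $T^2J\le J$. Since $p\ge n$, we have $D\le2\hat a_1^2(T+p/n)$, so the two losses differ by at most $2(w^*)^2D+2b\le4J+2b$.

Now $J\le\hat a_1^4/\hat a_2$, which is bounded outside the event

$$
\mathcal F=\{\hat a_1>a_1+1\}\cup\{\hat a_2<a_2/10\}.
$$

It therefore suffices to prove $E[J;\mathcal F]=O(n^{-1})$.

We first show that $P(\mathcal F)=O(n^{-2})$. For the first event in $\mathcal F$, use (2.2) and Chebyshev's inequality. For the second, compute $\hat a_2^{(1)}$ and $\hat a_2^{(2)}$ from disjoint subsamples of size $\lfloor N/2\rfloor$. The range of the projection for a subsample, padded with zeros, lies in the range of $\Pi$, and the ratio of the ranks tends to $1/4$. So (4.4) gives $\hat a_2\ge\hat a_2^{(k)}/5$ for large $n$. Thus $\hat a_2<a_2/10$ forces the two independent events $\hat a_2^{(k)}<a_2/2$, each of which has probability $O(n^{-1})$ by Lemma 3.1.

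If $p>n$, then $J\le n\hat a_1^2\le2na_1^2+2n(\hat a_1-a_1)^2$, and $E[J;\mathcal F]=O(n^{-1})$ follows.

If $p=n$ and the data are normal, write $V=WW^t$, where $W$ has $n$ independent $\mathcal N_p(0,\Sigma)$ columns. Let $W_1,W_2$ be disjoint blocks of $m=\lfloor n/2\rfloor$ columns. Then

$$
2dp\,\hat a_2=\|W^tW-n^{-1}\mathrm{tr}[V]I_n\|^2\ge2\|W_1^tW_2\|^2 .
$$

For nonnegative definite $M$, the variable $\mathrm{tr}[W_k^tMW_k]$ is $\mathrm{tr}[M\Sigma]$ times a convex combination of $\chi_m^2$ variables. Jensen's inequality, applied first to $W_2$ and then to $W_1$, gives

$$
E[\hat a_2^{-4}]\le(d/a_2)^4\{E[(\chi_m^2)^{-4}]\}^2=O(1).
$$

In the same way, $E[\hat a_1^{16}]\le a_1^{16}E[(\chi_n^2/n)^{16}]=O(1)$. Two uses of the Cauchy–Schwarz inequality now give $E[J^2]=O(1)$ and $E[J;\mathcal F]=O(n^{-1})$.

**[2] Part (b).** The quantity $g=\hat a_1^2(T+p/n)=D-c\hat a_2$ is a polynomial in $S$. It is negative at $S=I_p$, where $D=0$ and $\hat a_2>0$. At a nonnegative definite matrix of rank one, $T+1=np/(n+2)\ge1$, so $g>0$ there and at some positive definite matrix $S_1$.

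Every small translate of the segment from $I_p$ to $S_1$ therefore contains a zero of $g$. At such a zero, $\hat b=-(p/n)\hat a_1^2\ne0$ and $D=c(1-p/n)\hat a_1^2>0$. Hence $(w^*)^2D=\hat b^2D/g^2$ has infinite integral along each of these segments. The Wishart density is positive and continuous on the positive definite cone, so Fubini's theorem gives $E[(w^*)^2D]=\infty$. The risk is infinite because $L\ge Q(w^*)\ge(w^*)^2D/2-b$.

**[3] Part (c).** Let $N$ be a power of two and $\mu=0$. Take $F$ diagonal with entries alternately $1$ and $2$, and let the coordinates of $u$ be independent and uniform on $\{\pm s,\pm2s\}$, where $s^2=2/5$. With positive probability, the rows of $X/(2s)$ are the $n$ nonconstant rows of the Sylvester–Hadamard matrix of order $N$. Then $S$ is a positive multiple of $I_p$. Since $p=n$, this gives $\hat a_2=0$ and $nT+p=0$. □

## 5 Concluding Remarks

The simplification comes from (4.4). Centering the sample and subtracting $(\mathrm{tr}[V])^2/n$ together form a single orthogonal projection. The sums over three and four indices, which an expansion must bound one at a time, are all absorbed in the nonnegative quantity $\|Z-\Pi Z\|^2$. Only the mean of this quantity is needed, and its rank controls the mean. This is why four moments suffice, and why normal and non-normal data need no separate treatment in Theorems 3.1 and 3.2.
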